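\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\dd}{{\rm d}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{An elementary proof of pathwise stability for Wasserstein contractive
Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hofstadler proved that, with high probability, the ergodic averages of a
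Wasserstein contractive Markov chain obey an explicit deterministic error bound
at all times $n\geq N$ simultaneously. We give a short proof that needs no
Poisson equation, no martingale and no dyadic blocks. The covariance expansion
that bounds the mean square error also bounds the part of the sum that comes
\emph{after} a stopping time, and the triangle inequality then bounds the
stopped sum. The proof removes one hypothesis, gives smaller constants, and
extends to chains with an $L^2$-spectral gap.
\end{abstract}

\noindent
\textbf{MSC classification:} 60J05, 60J22, 60E15, 65C05

\noindent
\textbf{Keywords:} Markov chain Monte Carlo, Wasserstein contraction, stopping
time, H\'ajek--R\'enyi inequality, median of means

\section{Introduction}\label{sec:intro}

A Markov chain Monte Carlo (MCMC) method approximates the mean $\pi(f)$ of a
function $f$ by running a Markov chain $(X_n)_{n\in\N}$ with invariant
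distribution $\pi$ and returning
\[
\frac1n S_nf := \frac1n\sum_{j=1}^n f(X_j).
\]
For a single value of $n$ the error is well understood. Mean square bounds of
order $1/n$ can be found in \cite{JO10} for Lipschitz functions and in
\cite{Rud12} for $L^p$ functions. A user who follows one run as it grows needs
instead a bound
\begin{equation}\label{equ:pathwise}
\left\vert \frac1n S_nf(\omega)-\pi(f)\right\vert\leq r_n
\qquad\text{for all } n\geq N.
\end{equation}
Laws of the iterated logarithm, such as that of \cite{BMS12}, give this up to
an unspecified random factor. For Wasserstein contractive chains and Lipschitz
$f$, Hofstadler \cite[Theorems 5.2 and 5.6]{Hof26} proved \eqref{equ:pathwise},
with computable constants $c$ and $C_\alpha$, for
\begin{itemize}
\item[1)] $r_n=\log(n)/\sqrt n$, outside an event of probability at most
$c/\log(N)$;
\item[2)] $r_n=n^{-1/2+\alpha}$, $0<\alpha<1/2$, outside an event of
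probability at most $C_\alpha/N^{2\alpha}$.
\end{itemize}
It is also shown there that for the median of $\ell$ independent runs the
failure probability is exponentially small in $\ell$.

The proof in \cite{Hof26} solves Poisson's equation in a Banach space of
Lipschitz functions and bounds the moments of the solution. It then splits
$S_nf$ into a martingale and a remainder, controls the first by Doob's
inequality and the second by a separate assumption, and sums over dyadic
blocks. We know of no other written proof, but two variants can be assembled
from classical results. Chow's martingale inequality \cite{Cho60} would replace
the blocks, while keeping Poisson's equation, the martingale and the remainder.
Alternatively, one could combine the maximal inequality of Dedecker and Rio
\cite{DR00}, which rests on Garsia's telescoping argument for the running
maximum, with the blocking theorem of Fazekas and Klesov \cite{FK00}. Our proof
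uses none of these tools, and it quotes no maximal inequality.

Here is the idea. Let $\pi(f)=0$ and let $T$ be the first time at which
\eqref{equ:pathwise} fails. We want to bound the second moment of
$S_{T\wedge n}f$. If we expand its square, the term $f(X_j)f(X_k)$ with $j<k$
carries the factor $\ind_{\{T\geq k\}}$. This factor is not known at time $j$,
which obstructs the use of the Markov property. We therefore write
\begin{equation}\label{equ:complement}
S_{T\wedge n}f=S_nf-\sum_{j=1}^n\ind_{\{T<j\}}f(X_j).
\end{equation}
In the square of the last sum the same term carries the factor
$\ind_{\{T<j\}}$, which \emph{is} known at time $j$. So the usual mean square
computation handles both sums on the right of \eqref{equ:complement}.

The ingredients have a history. Splitting a sum at a first passage time goes
back to the inequalities of Kolmogorov, Ottaviani and Etemadi; see
\cite[Section 7]{KS23} for versions for Markov processes. Peligrad \cite{Pel99}
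derived maximal inequalities for strongly mixing sequences from estimates of
stopped sums. The weights in the proof of Proposition~\ref{prop:boundary} are
those of H\'ajek and R\'enyi \cite{HR55}. The bound on $P^kf$ in
Lemma~\ref{lem:moment} is standard, cf.~\cite{Oll09,JO10}, and is used in
\cite{Hof26} as well. Up to constants, the inequalities of
Section~\ref{sec:maximal} also follow from \cite{DR00,FK00}; what we offer is
their direct derivation from \eqref{equ:complement}. This yields:
\begin{itemize}
\item[1)] a self-contained proof of the pathwise stability theorems of
\cite{Hof26}, see Theorem~\ref{thm:main} and Corollaries~\ref{cor:as}
and~\ref{cor:median};
\item[2)] smaller constants, and no need for the hypothesis on the remainder,
see Remark~\ref{rem:comparison};
\item[3)] the same conclusions under an $L^2$-spectral gap, as asked in
\cite[Section 6]{Hof26}, see Corollary~\ref{cor:gap}.
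\end{itemize}

Section~\ref{sec:chains} fixes the setting and turns the contraction into a
moment bound. Section~\ref{sec:maximal} contains the stopping time argument.
The main results follow in Section~\ref{sec:pathwise}.

\section{Wasserstein contractive Markov chains}\label{sec:chains}

We work in the setting of \cite{Hof26}. The state space $\cX$ is Polish and
carries its Borel $\sigma$-algebra. The metric $d$ on $\cX$ is lower
semi-continuous and need not generate the topology.

\subsection{Preliminaries and notation}

The chain $(X_n)_{n\in\N}$ has kernel $P$, invariant distribution $\pi$ and
initial distribution $X_1\sim\nu$, where $\nu\ll\pi$. We write $\PP_\nu$ and
$\E_\nu$ for probability and expectation, and we put
$\cF_j=\sigma(X_1,\dots,X_j)$ and $S_0f=0$. By invariance the law of each $X_j$
is absolutely continuous w.r.t.~$\pi$, so functions need only be defined
$\pi$-almost everywhere. Throughout, $q\in(1,\infty]$ and $s\in[1,\infty)$
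satisfy $1/q+1/s=1$.

If $f\in L^1(\pi)$, then $\pi(P^k\vert f\vert)=\pi(\vert f\vert)<\infty$. Hence
all the functions $P^kf(x)=\int f(y)P^k(x,\dd y)$ are defined on a common set
of full $\pi$-measure. On this set let
\[
g_f=\sum_{k=0}^\infty\vert P^kf\vert\in[0,\infty].
\]
H\"older's inequality, followed by Jensen's inequality and invariance, gives
for every $j\in\N$
\begin{equation}\label{equ:hoelder}
\E_\nu\big[g_f(X_j)^2\big]
=\int_\cX\frac{\dd\nu}{\dd\pi}\,P^{j-1}(g_f^2)\,\dd\pi
\leq\norm{\frac{\dd\nu}{\dd\pi}}_{L^q(\pi)}\norm{g_f}_{L^{2s}(\pi)}^2 .
\end{equation}

\subsection{Wasserstein contractions}

Let $\mathcal W(\mu_1,\mu_2)$ be the infimum of
$\int d(x,y)\,\eta(\dd x,\dd y)$ over all couplings $\eta$ of $\mu_1$ and
$\mu_2$. Set
\[
\tau(P)=\sup_{x\neq y}\frac{\mathcal W(P(x,\cdot),P(y,\cdot))}{d(x,y)},
\qquad
\Lambda=\sum_{k=0}^\infty\tau(P^k).
\]
The chain is \emph{Wasserstein contractive} if $\tau(P)<\infty$ and
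$\tau(P^m)<1$ for some $m\in\N$. In this case $\Lambda<\infty$, by the standard
inequality $\tau(P^{k+l})\leq\tau(P^k)\tau(P^l)$, see
\cite[Proposition 2.1]{RS18}. The Lipschitz constant, the eccentricity and its
norms are denoted by
\[
\norm f_d=\sup_{x\neq y}\frac{\vert f(x)-f(y)\vert}{d(x,y)},\quad
E_1(x)=\int_\cX d(x,y)\,\pi(\dd y),\quad
\eps_p=\norm{E_1}_{L^p(\pi)}.
\]

\begin{ass}\label{ass:main}
The chain is Wasserstein contractive, $\frac{\dd\nu}{\dd\pi}\in L^q(\pi)$ and
$\eps_{2s}<\infty$. The function $f\colon\cX\to\R$ is measurable with
$\norm f_d<\infty$.
\end{ass}

Under this assumption $E_1(x_0)<\infty$ for some $x_0$, so that
$\pi(\vert f\vert)\leq\vert f(x_0)\vert+\norm f_dE_1(x_0)<\infty$. Our bounds
are stated in terms of the finite constant
\[
K_f=\norm{\frac{\dd\nu}{\dd\pi}}_{L^q(\pi)}
\big(\Lambda\,\eps_{2s}\norm f_d\big)^2 .
\]

\begin{lem}\label{lem:moment}
If Assumption~\ref{ass:main} holds and $\pi(f)=0$, then
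$\E_\nu[g_f(X_j)^2]\leq K_f$ for every $j\in\N$.
\end{lem}

\begin{proof}
Let $x,y$ lie in the set on which all $P^kf$ are defined. Integrating
$f(x')-f(y')$ against a coupling of $P^k(x,\cdot)$ and $P^k(y,\cdot)$, and
taking the infimum over couplings, we get
\[
\vert P^kf(x)-P^kf(y)\vert\leq\norm f_d\,\tau(P^k)\,d(x,y).
\]
Since $\pi(P^kf)=0$, integration against $\pi(\dd y)$ gives
$\vert P^kf(x)\vert\leq\norm f_d\,\tau(P^k)E_1(x)$. Thus
$g_f\leq\Lambda\norm f_dE_1$, and \eqref{equ:hoelder} finishes the proof.
\end{proof}

\section{Maximal inequalities}\label{sec:maximal}

In this section we assume only that $f\in L^1(\pi)$ and that, for some
$K<\infty$,
\begin{equation}\label{equ:K}
\E_\nu\big[g_f(X_j)^2\big]\leq K\qquad\text{for all } j\in\N.
\end{equation}
As $\vert f\vert\leq g_f$, each $f(X_j)$ is then square integrable.

\subsection{Stopped sums}

\begin{lem}\label{lem:stopped}
Assume \eqref{equ:K}. For every $(\cF_j)$-stopping time $T$ with values in
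$\N\cup\{\infty\}$ and every $n\in\N$,
\[
\E_\nu\big[(S_{T\wedge n}f)^2\big]\leq 4Kn .
\]
\end{lem}

\begin{proof}
Let $I_1\leq I_2\leq\dots$ be $\{0,1\}$-valued random variables such that $I_j$
is $\cF_j$-measurable. Then $I_jI_{j+k}=I_j$ for $k\geq0$, and the Markov
property gives $\E_\nu[f(X_{j+k})\mid\cF_j]=P^kf(X_j)$. Hence
\begin{align*}
\E_\nu\bigg[\Big(\sum_{j=1}^nI_jf(X_j)\Big)^2\bigg]
&=\sum_{j=1}^n\E_\nu\bigg[I_j\Big(f(X_j)^2
   +2f(X_j)\sum_{k=1}^{n-j}P^kf(X_j)\Big)\bigg]\\
&\leq\sum_{j=1}^n\E_\nu\big[g_f(X_j)^2\big]\leq Kn,
\end{align*}
where we used $a^2+2ab\leq(\vert a\vert+\vert b\vert)^2$. The choices $I_j=1$
and $I_j=\ind_{\{T<j\}}$ show that both terms on the right of
\eqref{equ:complement} have $L^2(\PP_\nu)$-norm at most $\sqrt{Kn}$. The claim
follows from the triangle inequality.
\end{proof}

\subsection{Crossing a growing boundary}

\begin{prop}\label{prop:boundary}
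Assume \eqref{equ:K}. Let $N\in\N$ and let $(\Phi(n))_{n\geq N}$ be positive,
non-decreasing and unbounded. Then
\[
\PP_\nu\big[\exists n\geq N\colon\vert S_nf\vert>\Phi(n)\big]
\leq 4K\bigg(\frac N{\Phi(N)^2}+\sum_{n>N}\frac1{\Phi(n)^2}\bigg).
\]
\end{prop}

\begin{proof}
Let $T=\inf\{n\geq N\colon\vert S_nf\vert>\Phi(n)\}$ and
$w_n=\Phi(n)^{-2}-\Phi(n+1)^{-2}\geq0$. On the event $\{T<\infty\}$,
\[
\sum_{n\geq N}w_n(S_{T\wedge n}f)^2\geq(S_Tf)^2\sum_{n\geq T}w_n
=\frac{(S_Tf)^2}{\Phi(T)^2}>1 .
\]
Taking expectations and using Lemma~\ref{lem:stopped}, we obtain
\[
\PP_\nu[T<\infty]\leq4K\sum_{n\geq N}nw_n
=4K\sum_{j\geq1}\ \sum_{n\geq j\vee N}w_n
=4K\sum_{j\geq1}\frac1{\Phi(j\vee N)^2}.\qedhere
\]
\end{proof}

\section{Pathwise stability of contractive chains}\label{sec:pathwise}

\subsection{Convergence results}

The main theorem now follows by choosing $\Phi$.

\begin{thm}\label{thm:main}
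Let Assumption~\ref{ass:main} hold and let $t>0$.
\begin{itemize}
\item[i)] For every integer $N\geq2$,
\[
\PP_\nu\left[\forall n\geq N\colon
\left\vert\frac{S_nf}n-\pi(f)\right\vert\leq\frac{t\log(n)}{\sqrt n}\right]
\geq1-\frac{10K_f}{t^2\log(N)} .
\]
\item[ii)] For every $N\in\N$ and $\alpha\in(0,1/2)$,
\[
\PP_\nu\left[\forall n\geq N\colon
\left\vert\frac{S_nf}n-\pi(f)\right\vert\leq\frac t{n^{1/2-\alpha}}\right]
\geq1-\frac{4K_f}{\alpha\,t^2N^{2\alpha}} .
\]
\end{itemize}
\end{thm}

\begin{proof}
Subtracting a constant from $f$ does not change $K_f$, so let $\pi(f)=0$. By
Lemma~\ref{lem:moment}, Proposition~\ref{prop:boundary} applies with $K=K_f$.
For i) take $\Phi(n)=t\sqrt n\log(n)$. Comparison with an integral gives
\[
\frac1{\log(N)^2}+\sum_{n>N}\frac1{n\log(n)^2}
\leq\frac1{\log(N)^2}+\frac1{\log(N)}\leq\frac5{2\log(N)},
\]
because $\log(N)\geq\log(2)>2/3$. For ii) take $\Phi(n)=tn^{1/2+\alpha}$. In
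the same way,
\[
\frac1{N^{2\alpha}}+\sum_{n>N}\frac1{n^{1+2\alpha}}
\leq\Big(1+\frac1{2\alpha}\Big)\frac1{N^{2\alpha}}
\leq\frac1{\alpha N^{2\alpha}}.\qedhere
\]
\end{proof}

Part i) with $N=2$ gives the almost sure rate of \cite[Theorem 5.1]{Hof26},
together with a tail bound for the random constant. The index $n=1$ has to be
left out, here and there, since $\log(1)=0$.

\begin{cor}\label{cor:as}
Under Assumption~\ref{ass:main}, the random variable
\[
C=\sup_{n\geq2}\frac{\sqrt n}{\log(n)}
\left\vert\frac{S_nf}n-\pi(f)\right\vert
\]
satisfies $\PP_\nu[C>t]\leq15K_f/t^2$ for all $t>0$. In particular, $C$ is
almost surely finite.
\end{cor}

\begin{rem}\label{rem:comparison}
With $t=1$, Theorem~\ref{thm:main} contains Theorems 5.2 and 5.6 and
Corollaries 5.3 and 5.7 of \cite{Hof26}, and $t=\sqrt c$ gives Remark 5.5
there. Besides Assumption~\ref{ass:main}, those results require
\cite[Assumption 4.3]{Hof26}, a bound with constant $\widehat C$ on the
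remainder of the martingale decomposition. The constant of
\cite[Remark 5.4]{Hof26} is
\[
c=18.12\ldots\cdot\big(4K_f+\widehat C\norm f_d^2\big)\geq72K_f,
\]
where we have $10K_f$. The proof of \cite[Theorem 5.6]{Hof26} gives
$C_\alpha\geq32K_f/(1-4^{-\alpha})\geq23K_f/\alpha$, where we have
$4K_f/\alpha$.
\end{rem}

\subsection{The median trick}

For odd $\ell$, run $\ell$ independent copies of the chain and let
$M_{n,\ell}f$ be the median of their $\ell$ averages at time $n$. The next
statement contains \cite[Theorem 5.9 and Corollary 5.10]{Hof26}. We deduce it
by the usual argument, cf.~\cite{NP09,Hof26}.

\begin{cor}\label{cor:median}
Let Assumption~\ref{ass:main} hold and let $c>0$ satisfy $c\geq10K_f$. For
every integer $N\geq8$,
\[
\PP_\nu\left[\forall n\geq N\colon
\vert M_{n,\ell}f-\pi(f)\vert\leq\frac{\sqrt c\log(n)}{\sqrt n}\right]
\geq1-e^{-2\ell a^2},
\]
where $a=\frac12-\frac1{\log(N)}>0$.
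\end{cor}

\begin{proof}
Let $B_i$ be the indicator of the event that the $i$-th copy violates
\eqref{equ:pathwise} with $r_n=\sqrt c\log(n)/\sqrt n$. The $B_i$ are
independent, and $\E_\nu[B_i]\leq1/\log(N)$ by Theorem~\ref{thm:main}. If the
median violates the bound at some $n\geq N$, then more than half of the copies
do, and so $\sum_{i=1}^\ell(B_i-\E_\nu[B_i])\geq\ell a$. Hoeffding's inequality
for independent $[0,1]$-valued variables \cite[Theorem 1]{Hoe63} states that
this event has probability at most $e^{-2\ell a^2}$.
\end{proof}

\subsection{Applications}

Our hypotheses are a subset of those in \cite{Hof26}. The results above
therefore cover the examples of \cite[Section 5.3]{Hof26}, among them slice
samplers, the Metropolis adjusted Langevin algorithm and the No-U-Turn-Sampler,
under the conditions given there.

The contraction served only to verify \eqref{equ:K}. A spectral gap serves
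equally well, and then no metric is needed.

\begin{cor}\label{cor:gap}
Suppose that $\norm{Ph}_{L^2(\pi)}\leq\kappa\norm h_{L^2(\pi)}$ for some
$\kappa\in(0,1)$ and all $h\in L^2(\pi)$ with $\pi(h)=0$. Let
$\frac{\dd\nu}{\dd\pi}\in L^q(\pi)$ and $f\in L^{2s}(\pi)$. Then the
conclusions of Theorem~\ref{thm:main} and Corollaries~\ref{cor:as}
and~\ref{cor:median} hold with $K_f$ replaced by
\[
K=4^{1/q}\norm{\frac{\dd\nu}{\dd\pi}}_{L^q(\pi)}
\frac{\norm{f-\pi(f)}_{L^{2s}(\pi)}^2}{(1-\kappa^{1/s})^2}.
\]
\end{cor}

\begin{proof}
We may assume $\pi(f)=0$, and we interpolate as in
\cite[Proposition 3.17]{Rud12}. The operator $h\mapsto P^kh-\pi(h)$ has norm at
most $\kappa^k$ on $L^2(\pi)$ and at most $2$ on $L^\infty(\pi)$, also for
complex-valued $h$. By the Riesz--Thorin theorem its norm on $L^{2s}(\pi)$ is
at most $2^{1/q}\kappa^{k/s}$. Summing over $k$ gives
\[
\norm{g_f}_{L^{2s}(\pi)}\leq\frac{2^{1/q}}{1-\kappa^{1/s}}\norm f_{L^{2s}(\pi)},
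\]
so \eqref{equ:hoelder} yields \eqref{equ:K}. This replaces
Lemma~\ref{lem:moment} in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}

The pathwise bounds of \cite{Hof26} follow from the moment condition
\eqref{equ:K}, by the same computation that bounds the mean square error.
Proposition~\ref{prop:boundary} has exactly the form of the H\'ajek--R\'enyi
inequality for independent variables, with $4K$ in place of the variance.

The results of \cite{Hof26} on the regularity of solutions of Poisson's
equation, and the $L^2$ bound for the running maximum obtained there as a
by-product, are of separate interest. They are not needed for pathwise
stability and we have not reproved them. Nor do we address the question, raised
in \cite{Hof26}, of the optimal balance between the rate $r_n$ and the failure
probability.

\end{document}
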